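# Optimal Space for Near Neighbor Search without False Negatives in $l_p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much memory hashing needs to answer $c$-approximate near neighbor queries in $l_p$ quickly, and we attain this amount without false negatives. Our algorithms always output a set $P$ that contains every point within distance $1$ of the query and no point farther than $c$. For fixed $p<\infty$ and $c>1$, the expected query time is $O(d(|P|+\log n+d))$. The memory is $n^{\gamma}$, where, for fixed $c$, growing $p$ and integer $k\ge1$:

- $\gamma=O(p^{1/k})$ if $c>4k-1$,
- $\gamma=O((p/\log p)^{1/k})$ if $c>4k+1$,
- $\gamma=(2/(c-1))^{p+o(p)}$ if $1<c<3$.

Whenever $c$ is not an odd integer, we prove a matching lower bound for data-dependent hash tables and decision trees, even those that allow false negatives. For $c>3$ the results extend to $l_\infty$, with $\log d$ in place of $p$. The theorem of Pacuk, Sankowski, Węgrzycki and Wygocki [16] required $c=\Omega(\max\{\sqrt d,d^{1-1/p}\})$. For large constant $c$, the best previous exponent was linear in $p$, even with false negatives allowed.

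## 1 Introduction

In the *near neighbor* problem we preprocess a collection $S$ of $n$ points in $\mathbb R^d$ so that the points close to a query can be found quickly. In high dimensions, efficient solutions treat distances approximately, and most of them may also overlook a close point. We consider the version in which this is forbidden. The radius is scaled to $1$.

**Definition 1.** An algorithm is *$c$-approximate without false negatives* if, for every query $q$ and every outcome of its random choices, its output $P$ satisfies
$$\{x\in S:\|x-q\|_p\le1\}\subseteq P\subseteq\{x\in S:\|x-q\|_p\le c\}.$$
A point is *near* if it is within distance $1$ of $q$, and *far* if its distance exceeds $c$.

The main theorem of [16] gives such an algorithm for $c>\sqrt8\max\{\sqrt d,d^{1-1/p}\}$. It uses memory $O(n(n/d)^\gamma)$ with $\gamma>\log_23$, and its expected query time is $O(d(|P|+\gamma\log n+\gamma d))$.

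We keep this form of the query time, make $c$ independent of $d$, and find the right exponent of $n$. Put $\bar p=2+\min\{p,\ln d\}$ and, for integers $k\ge1$,
$$\Gamma(p,c)=\begin{cases}(2/(c-1))^p & \text{if } 1<c\le3,\ p<\infty,\\ \bar p^{\,1/k} & \text{if } 4k-1<c\le4k+1,\\ (\bar p/\ln\bar p)^{1/k} & \text{if } 4k+1<c\le4k+3.\end{cases}$$
Our main result, Theorem 3, achieves exponent $O_c(\Gamma)$ for $c>3$ and $2^{o(p)}\Gamma$ for $c\le3$. Theorem 1 shows that exponent $\Omega_c(\Gamma)$ is necessary for hash tables and decision trees when $c$ is not an odd integer. The optimal exponent therefore drops at each of $c=3,5,7,\dots$. For example, it is $\Theta(\sqrt p)$ at $c=8$ and $\Theta(p^{1/3})$ at $c=12$.

We assume $2\le d\le n$, allow repeated points, and count operations on reals at unit cost. Expected query times refer to a query fixed before preprocessing. Correctness holds for all queries simultaneously.

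## 2 Related Work

### 2.1 Nearest neighbor in high dimensions

For $l_\infty$, Indyk [10] obtained approximation $4\lceil\log_\gamma\log4d\rceil+1$ with memory exponent $\gamma$, and approximation $3$ with exponent $\log d+1$. Andoni, Croitoru and Pătraşcu [3] showed that the order $\log_\gamma\log d$ is optimal for decision trees (see also [11]). This locates the exponent at $(\log d)^{\Theta(1/c)}$. We improve $4k+1$ to any $c>4k-1$ and locate the exponent up to a constant factor.

For $2<p<\infty$ and query time $\mathrm{poly}(d\log n)$, the following Monte Carlo results are known. The table follows [12].

| Approximation | Memory | Source |
|---|---|---|
| $2^{O(p)}$ | polynomial | Bartal and Gottlieb [9] |
| $p^{O(1)}$ | $n^{O(\log p)}$ | Krauthgamer, Petruschka and Sapir [13] |
| $p^{O(1)+\log\log p}$ | polynomial | Krauthgamer and Petruschka [12] |
| large enough $c$ | $n^{O(p/c)\log\log n}$ | Bao et al. [8] |

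With query time $n^{\varepsilon}$, the last exponent becomes $O(p/c)$. In that slower regime, near-linear memory is also possible [6, 14], with approximation $O(\log p)$ due to Andoni and Shekel Nosatzki [7].

We use several known ideas. Overlapping coordinate cuts are Indyk's [10]. Random rescaling from $l_p$ to $l_\infty$ comes from [2], and centering at coordinate medians from [8, 14]. Refining a coarse answer follows [9], and tabulating all sketches of the query follows [15]. Our hard distributions sharpen those of [3, 11], and we analyze them by hypercontractivity, in the spirit of [4, 5].

### 2.2 LSH without false negatives

Pagh [17] constructed locality-sensitive hashing without false negatives for the Hamming space. After [16], the approximation in $l_2$ was reduced by Sankowski and Wygocki [18] and by Ahle [1]. Wei [19] matched the Monte Carlo hashing exponents for $1\le p\le2$. We do not improve his exponents, since our subject is large $p$. Like [1, 19], we verify a random object during preprocessing and then argue by averaging. Unlike the functions of [16], our hash functions depend on the data.

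## 3 Basic Construction

Let $p<\infty$. A *seed* is a vector $u$ of $d$ independent exponential variables of mean $1$. Write
$$\|z\|_u=\max_i|z_i|u_i^{-1/p},\qquad \#_u(z,t)=|\{i:|z_i|u_i^{-1/p}>t\}|.$$
The identity $\mathbb P[u_i<s]=1-e^{-s}\le s$ gives the following.

**Observation 1 (Rescaling).** For $t>0$ we have $\mathbb P[\|z\|_u>t]=1-\exp(-\|z\|_p^p/t^p)$ and $\mathbb E\,\#_u(z,t)\le\|z\|_p^p/t^p$.

The second bound is a sum over coordinates. This lets us certify it for all $z$ at once, which is how we exclude false negatives.

**Lemma 1 (Certified seeds).** Let $0<\varepsilon\le1$ and draw $N$ independent seeds. There is an event of probability at least $1/2$, testable in time $O(dN\log N)$, on which, for all $z$ and $t>0$,
$$\frac1N\sum_u\#_u(z,t)\le(1+\varepsilon)\frac{\|z\|_p^p}{t^p}+\frac{72d}{\varepsilon^4N}.$$

*Proof.* Let $F_i(s)$ count the seeds with $u_i\le s$. Let $e_i$ be the largest integer $j\ge0$ with $F_i(j/((1+\varepsilon)N))\ge j$; it can be found by sorting. By the Chernoff bound, a given $j$ satisfies this inequality with probability at most $e^{-\varepsilon^2j/6}$. Hence
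$$\mathbb Ee_i\le\sum_j je^{-\varepsilon^2j/6}\le36/\varepsilon^4.$$
Our event is $\sum_ie_i\le72d/\varepsilon^4$. It has probability at least $1/2$ by Markov's inequality.

If $j=F_i(s)$ exceeds $e_i$, then $s>j/((1+\varepsilon)N)$. Thus $F_i(s)\le(1+\varepsilon)Ns+e_i$ for all $s\ge0$. Take $s=|z_i|^p/t^p$ and sum over $i$. ∎

We redraw the seeds until this event holds. This at most doubles the expectation of any nonnegative random variable.

The hash function has parameters $k\in\{1,2,\dots\}$, $\gamma>1$, $\kappa\ge1$, $\varepsilon\in(0,1]$, $\xi\in(0,\frac12]$ and $\delta\in(0,\xi/8]$. Set
$$R_0=(2k-1+\varepsilon)\kappa,\qquad M=10(6/\varepsilon)^p,\qquad \alpha=\xi^{\gamma^{k-1}},\qquad B=3M/\alpha.$$
The parameters are *admissible* if
$$\text{(A)}\ \ 2^{1-\gamma^k}+M\alpha^{\gamma-1}\le\delta,\qquad \text{(B)}\ \ 2(1-\xi)^\gamma\le1,\qquad \text{(C)}\ \ \kappa^p\ge\frac{4\ln(B/\delta)}{\delta}.$$

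Let $\mu$ be a probability measure on a finite set $V\subset\mathbb R^d$. Let $a_i$ and $b_i$ be the least numbers with $\mu(x_i\le a_i)\ge\xi$ and $\mu(x_i\le b_i)\ge1-\xi$. The *box* of $\mu$ is $\prod_i[a_i,b_i]$. For $\xi=\frac12$ it is a single point.

Let $\Delta(x)$ be the $l_p$ distance from $x$ to the box. The box is *narrow* if $\|b-a\|_p\le2\kappa$. A query $q$ is *resolved* if the box is narrow and $\Delta(q)\le R_0$.

**Lemma 2 (One hash function).** Fix admissible parameters. For each seed $u$ there are a function $h$ on $\mathbb R^d$ with at most $B$ values, and a set $V_j\subseteq V$ for each value $j$, such that:

1. if $x\in V$, $\|x-q\|_p\le1$ and $\|x-q\|_u\le\kappa$, then $x\in V_{h(q)}$;
2. $\sum_j\mu(V_j)^\gamma\le1+\delta$;
3. for every unresolved $q$, we have $\mathbb P_u[\mu(V_{h(q)})\le1-\xi]\ge\frac12$.

The function has $O(kd)$ values, is evaluated in time $O(kd)$, and is built in time $O(k^2d^2|V|)$.

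*Proof.* The *trivial* function has one value, whose set is $V$. It satisfies properties 1 and 2.

Suppose first that the box is not narrow. By Observation 1, with probability at least $1-1/e$ some $i$ has $b_i-a_i>2\kappa u_i^{1/p}$. In that case $h$ tests whether $q_i>(a_i+b_i)/2$. The set is $\{x_i>a_i\}$ if so, and $\{x_i<b_i\}$ if not. Property 1 holds. Both sets have measure at most $1-\xi$, which gives property 3 and, by (B), property 2. If there is no such $i$, use the trivial function.

Now let the box be narrow. Let $R$ be a median of $\Delta$ under $\mu$, attained at a point of $V$. Put
$$R_1=\max\{R_0,R-2k\},\qquad\lambda=\frac{R_1}{2k-1+\varepsilon}\ge\kappa.$$
We use two *radial features* $\pm(\Delta(x)-R)$ and $2d$ *coordinate features*
$$\frac{x_i-b_i}{\lambda u_i^{1/p}}-\varepsilon,\qquad\frac{a_i-x_i}{\lambda u_i^{1/p}}-\varepsilon.$$
Under the hypotheses of property 1, every feature $y$ satisfies $|y(x)-y(q)|\le1$. Moreover, $\mu(y>0)$ is at most $\frac12$ for radial features and at most $\xi$ for coordinate features.

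Let $z(x)$ be $x$ minus its coordinatewise projection onto the box, so that $\|z(x)\|_p=\Delta(x)$. For $t\ge0$, exactly $\#_u(z(x),\lambda(t+\varepsilon))$ coordinate features exceed $t$ at $x$.

Let $V^*=\{x\in V:\Delta(x)\le R+2k\}$. On $V^*$ we have $\Delta\le R_1+4k\le6k\lambda$. Since $2k-2+\varepsilon\ge k\varepsilon$, Observation 1 shows that
$$Z=\sum_{\text{coordinate features }y}\mu\bigl(V^*\cap\{y>2k-2\}\bigr)$$
has expectation at most $M/10$. If $Z>M$, use the trivial function. Otherwise build the following list of tests, and let $h(q)$ be the first test that succeeds.

*Step 1.* Start with $U=V$. While some feature $y$ and some even integer $0\le t\le2k-4$ satisfy
$$\mu(U\cap\{y>t+2\})>\max\{\alpha,\ \mu(U\cap\{y>t\})^\gamma\},$$
append the test "$y(q)>t+1$" with the set $U\cap\{y>t\}$, and then remove $\{y>t+2\}$ from $U$.

This creates at most $1/\alpha$ tests and uses each pair $(y,t)$ at most once. From now on $U$ denotes the final set. Induction on $t$ gives
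$$\mu(U\cap\{y>2k-2\})\le\max\{\alpha,\ \mu(y>0)^{\gamma^{k-1}}\}.\tag{1}$$

*Step 2.* For each radial feature, append the test "$y(q)>2k-1$" with the set $U\cap\{y>2k-2\}$. By (1), this set has measure at most $2^{-\gamma^{k-1}}$.

*Step 3.* Give each coordinate feature the set $U\cap V^*\cap\{y>2k-2\}$. By (1), each of these sets has measure at most $\alpha$, and their measures sum to at most $M$. Pack the features greedily into groups of total measure at most $\alpha$. Two consecutive groups have total measure above $\alpha$, so there are at most $2M/\alpha+1$ groups. For each group, append the test "some feature of the group exceeds $2k-1$ at $q$", with the union of the group's sets.

*Step 4.* Append a test that always succeeds, with the set $U$.

There are at most $(2M+1)/\alpha+4\le B$ tests. The time bounds follow from the construction.

For property 1, a failed test of Step 1 implies $y(x)\le t+2$, so $x$ stays in $U$. Failure of both tests of Step 2 implies $x\in V^*$. The first successful test then places $x$ in its set.

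For property 2, Step 1 contributes at most the removed measure $1-\mu(U)$, and Step 4 at most $\mu(U)$. Steps 2 and 3 contribute at most $2^{1-\gamma^k}+M\alpha^{\gamma-1}\le\delta$.

For property 3, all sets of Steps 1–3 have measure at most $\frac12\le1-\xi$. So it suffices that $Z\le M$ and that some feature exceeds $2k-1$ at $q$. If $\Delta(q)\le R-2k$, a radial feature does. Otherwise $\Delta(q)>R_1$, because $q$ is unresolved. Then, by Observation 1, a coordinate feature does with probability at least $1-1/e$. Finally, $1-1/e-1/10>1/2$. ∎

A resolved query is within $R_0\approx2k-1$ of the box, and its near points are within $R_0+1$ of the box. This leads to approximation about $4k-1$ when the box is a point, and about $4k+1$ in general. Condition (A) asks for $\gamma^k\ln(1/\xi)\gtrsim p$. We now show that this trade-off cannot be improved.

### 3.1 Tightness of bounds

**Definition 2.** A *table scheme of size $s$* for data in a finite grid $\Sigma^d$ works as follows. Its random coins determine a family $\mathcal A$ of at most $2^{n^{0.1}}$ subsets of $\mathbb R^d$. Given the data, it builds at most $n^{0.1}$ tables. A table is a partition of $\mathbb R^d$ into at most $s$ cells from $\mathcal A$, with a list of data points for each cell. A query retrieves the lists of the cells that contain it. For all data and queries:

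- each near point must be retrieved with probability at least $1/2$;
- the expected number of far points retrieved, with multiplicity, must be at most $n^{0.1}$.

The partitions may depend on the data in any way, provided that each single cell can be described in $n^{0.1}$ bits. For a decision tree, that description is a root-to-leaf path.

**Theorem 1.** Fix $c>1$ that is not an odd integer, and $p\in[1,\infty]$, finite if $c<3$. Let $n$ be large enough, let $d\ge\ln^2n$, and let $\bar p$ exceed a constant depending on $c$. Then, for some $\Sigma$ of size $O(c)$, every table scheme has size $n^{\Omega_c(\Gamma(p,c))}$.

Consider finitely supported random variables $(X,Y)$ with marginal laws $\mu$ and $\nu$. They model one coordinate of a data point and of a query. A *correlated pair* $(x,q)$ consists of $d$ independent copies of $(X,Y)$. An *independent pair* has law $\mu^d\times\nu^d$. Write $Tg(x)=\mathbb E[g(q)\mid x]$ for a correlated pair. For $\tau\in(0,1]$, put
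$$\chi_y^2=\sum_x\frac{\mathbb P[X=x\mid Y=y]^2}{\mu(x)}-1,\qquad\Lambda_y=\max\{\tau/2,\ \nu(y)^{-\tau}-2\}.$$
Call $(X,Y)$ *$\tau$-noisy* if $\sum_y\chi_y^2/\Lambda_y\le1$. The next two observations are proved in Appendices A and B.

**Observation 2 (Hypercontractivity).** If $(X,Y)$ is $\tau$-noisy, then $\|Tg\|_{L_2(\mu^d)}\le\|g\|_{L_{1+\tau}(\nu^d)}$ for all $g\ge0$.

**Observation 3 (Hard coordinates).** Let $m\ge1$, $k=\lfloor m/2\rfloor$ and $\tau\in(0,1]$. There is a $\tau$-noisy pair of integer variables, symmetric under a joint change of sign, with $|X-Y|=1$, $|Y|\le m$ and $Y\equiv m\pmod2$. The probability $w=\mathbb P[X=m+1,Y=m]$ satisfies
$$\ln\frac1w=\begin{cases}(16/\tau)^k\ln4&\text{for even }m,\\ (16/\tau)^k\ln(200/\tau)&\text{for odd }m.\end{cases}$$

**Lemma 3.** Let $(X,Y)$ be $\tau$-noisy. Suppose that a correlated pair is within distance $r$, and an independent pair is farther than $cr$, each with probability at least $1-n^{-2}$. Rescale by $1/r$ and let $\Sigma$ be the support of $X$. Then, for large $n$, every table scheme has size $s>n^{1/(20\tau)-1}$.

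*Proof.* Suppose instead that $(ns)^{2\tau}\le n^{0.1}$. Draw the data $x_1,\dots,x_n$ independently from $\mu^d$.

Call $A\in\mathcal A$ *heavy* if $\nu^d(A)\ge1/(ns)$. For heavy $A$, the function $f_A=T\mathbf 1_A/\nu^d(A)$ has mean $1$. By Observation 2, $\mathbb Ef_A^2\le\nu^d(A)^{-2\tau}\le n^{0.1}$. Hence $g_A=\min\{f_A,n^{0.3}\}$ has mean at least $1-n^{-0.2}$.

An average of $n$ independent copies of a variable $g\ge0$ falls below $\mathbb Eg-a$ with probability at most $\exp(-na^2/(2\mathbb Eg^2))$. This is the Chernoff argument with $e^{-t}\le1-t+t^2/2$. Take $a=n^{-0.2}$ and a union bound over $\mathcal A$. With probability $1-o(1)$, all heavy $A$ satisfy
$$\frac1n\sum_ig_A(x_i)\ge1-2n^{-0.2}.$$

Fix such coins and data. Choose $I$ uniformly, and draw $q$ correlated with $x_I$. Call a list *long* if it has more than $n^{0.4}$ points. For a heavy cell $A$ whose list is not long,
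$$\mathbb P[q\in A,\ x_I\text{ is not listed}]=\frac{\nu^d(A)}n\sum_{i\text{ not listed}}f_A(x_i)\ge\nu^d(A)(1-3n^{-0.2}).$$
The cells of a table that are not heavy have total measure at most $1/n$. So the table retrieves $x_I$ with probability at most $3n^{-0.2}+1/n+\pi$, where $\pi$ is the $\nu^d$-measure of its cells with long lists.

An independent query is far from all data points with probability at least $1-1/n$. The bound on far points therefore gives
$$\mathbb E\sum_{\text{tables}}\pi\le n^{0.1}/n+n^{0.1}/n^{0.4}.$$
Summing over the tables, $x_I$ is retrieved with probability $o(1)$. But $x_I$ is near with probability $1-o(1)$, a contradiction. ∎

*Proof of Theorem 1.* Let $c>3$, and let $2m+1$ be the least odd integer above $c$. Apply Observation 3 with $\tau=C/\Gamma$, where $C\ge200$. For either parity of $m$ we get $\ln(1/w)\le2(16/C)^k\bar p$. So, for a large constant $C=C(c)$ and large $\bar p$,
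$$\tau\le1,\qquad w^2\ge d^{-1/3},\qquad(2m+1)(w^2/2)^{1/p}>c.\tag2$$
A correlated pair has distance exactly $r=d^{1/p}$. In an independent pair, each coordinate differs by $2m+1$ with probability at least $w^2$. At least $dw^2/2$ coordinates do so, except with probability $e^{-dw^2/8}\le n^{-2}$. By (2), the distance then exceeds $cr$. Lemma 3 gives the claim.

Let $c<3$. Define $\beta$ by $1+2\beta=9^{1/p}c$, so that $\beta^p=O_c(1/\Gamma)$. Apply Observation 3 with $m=1$ and $\tau=200\beta^p$, which gives $w=\beta^p$. Rename the values $Y=\pm1$ as $\pm\beta$, and the values $X=\pm2$ as $\pm(1+\beta)$.

The mean of $|x_i-q_i|^p$ is at most $\beta^p+2w=3w$ for a correlated pair. For an independent pair it is at least $w(1+2\beta)^p=9wc^p$. By Hoeffding's inequality, Lemma 3 applies with $r^p=4wd$. ∎

## 4 The algorithm

We first compose the hash functions into trees, leaving the parameters free. A point that disagrees with the hash value of the query loses weight, and it is discarded only after many disagreements.

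**Theorem 2.** Fix $p<\infty$ and admissible parameters, and put $\eta=\delta/\ln(B/\delta)$. Let $c_0=2R_0+1$ if $\xi=\frac12$, and $c_0=2R_0+1+2\kappa$ otherwise. There is a $c_0$-approximate algorithm without false negatives with:

- Memory usage and expected preprocessing time: $\mathrm{poly}(d,k,1/\eta,\log n)\cdot n^{\gamma(1+27\delta/\xi)}$,
- Expected query time: $O\bigl(\frac k\eta\,d(|P|+\log n+d)\bigr)$.

*Proof.* Put $\theta=\delta/B$, $L=\lceil8\ln n/\xi\rceil\le9\ln n/\xi$ and $D=\lceil144d/(\eta L)\rceil$. We build $D$ trees of depth $L$. Draw $N=DL$ seeds, certified by Lemma 1 with its parameter set to $1$. Assign one seed to each tree and each depth below $L$.

*Preprocessing.* A node $v$ holds a weighted set $S_v\subseteq S$ of total weight $W_v$. A root holds $S$ with unit weights. At a nonempty node of depth below $L$, normalize the weights to a measure $\mu$ and apply Lemma 2 with the assigned seed. Create a child for each value $j$.

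In child $j$, the points of $V_j$ keep their weights, and all other weights are multiplied by $\theta$. Points whose weight falls below $e^{-\delta L}$ are deleted. If the box of $v$ is narrow, $v$ also stores the list $\{x\in S_v:\Delta(x)\le R_0+1\}$.

*Query.* Descend each tree by following $h(q)$, and stop at an empty node. At a node where $q$ is resolved, output the stored list and stop. At depth $L$, test all remaining points and output those within distance $c_0$. Output points are marked to avoid repetitions.

*Correctness.* By the triangle inequality, every point of a stored list is within $c_0$ of a query resolved at that node.

Now let $x$ be near. By Lemma 1 and (C), the fraction of seeds with $\|x-q\|_u>\kappa$ is at most $2\kappa^{-p}+72d/N\le\eta$. Some tree therefore has at most $\eta L$ such seeds. By property 1, the weight of $x$ along the query's path in this tree stays at least $\theta^{\eta L}=e^{-\delta L}$. So $x$ is never deleted, and it is output.

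*Memory.* Child $j$ of $v$ has weight at most $(\mu(V_j)+\theta)W_v$. By property 2 and Minkowski's inequality, the $l_\gamma$ norm of the children's weights is at most
$$\bigl((1+\delta)^{1/\gamma}+\theta B\bigr)W_v\le e^{2\delta}W_v.$$
Also $|S_v|\le e^{\delta L}W_v$. Over the nodes at any one depth of a tree, we obtain
$$\sum_v|S_v|\le\sum_v|S_v|^\gamma\le(ne^{3\delta L})^\gamma\le n^{\gamma(1+27\delta/\xi)}.$$
This bounds both memory and preprocessing time.

*Query time.* Consider first uncertified seeds. The seed used at a node is then independent of the path by which $q$ reached it. If $\mu(V_{h(q)})\le1-\xi$, the total weight is multiplied by at most $1-(1-\theta)\xi\le1-\xi/2$. The weight never increases, and we count it as zero once the descent has stopped.

By property 3, each step multiplies the expected weight by at most $1-\xi/4$. So the expected number of points tested at depth $L$ is at most $ne^{\delta L-\xi L/4}\le1$ per tree. With certified seeds it is at most $2$.

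The descents cost $O(kdN)$, the tests cost $O(dD)$ in expectation, and the stored lists cost $O(D|P|)$. Since $N\le L+144d/\eta$, $D=O(d/\eta)$ and $\eta\le\xi$, the bound follows. ∎

For $c\le3$, and for small $p$, we refine the answer once the query is resolved. The following lemma is proved in Appendix C.

**Lemma 4 (Search around a known center).** Let $p<\infty$, $R\ge1$, $0<\beta\le1$ and $c>1+2\beta$. Suppose that the queries lie within $R$, and the data within $R+1$, of a known point. There is a $c$-approximate algorithm without false negatives whose memory and expected preprocessing time have exponent $O_{c,\beta}(p\ln(2R)(R/\beta)^p)$. Its expected query time is $O_{p,c,\beta,R}(d(|P|+\log n+d))$.

Choosing the parameters now yields our main result.

**Theorem 3.** Let $c>1$ and $p\in[1,\infty]$, with $p$ finite if $c\le3$. There is a $c$-approximate algorithm without false negatives for $l_p$ with:

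- Memory usage and expected preprocessing time: $n^{O_c(\Gamma(p,c))}$ if $c>3$, and $n^{2^{o(p)}\Gamma(p,c)}$ if $c\le3$,
- Expected query time: $O(d(|P|+\log n+d))$.

The term $o(p)$ refers to fixed $c$ and $p\to\infty$. The factor hidden in the query time is $O_c(\bar p^{\,3/2})$ if $c>3$, and depends only on $p$ and $c$ otherwise.

*Proof.* **The case $c>3$, large $p$.** Fix a small $\varepsilon=\varepsilon(c)$ and put $p'=\ln d/\ln(1+\varepsilon)$. If $p>p'$, then $\|z\|_p\le\|z\|_{p'}\le(1+\varepsilon)\|z\|_p$. We can then work in $l_{p'}$ and lose a factor $1+\varepsilon$ in the approximation. So assume $p=O_c(\bar p)$.

Put $\kappa=1+\varepsilon$ and $\delta=\xi/8$, and choose the remaining parameters as follows.

| Range | $\xi$ | $\gamma$ | limit of $c_0$ as $\varepsilon\to0$ |
|---|---|---|---|
| $4k-1<c\le4k+1$ | $1/2$ | $Cp^{1/k}$ | $4k-1$ |
| $4k+1<c\le4k+3$ | $p^{-1/(2k)}$ | $C(p/\ln p)^{1/k}$ | $4k+1$ |

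For small $\varepsilon$ we have $(1+\varepsilon)c_0\le c$. The quantity $\gamma^k\ln(1/\xi)$ equals $C^kp\ln2$ in the first row and $C^kp/(2k)$ in the second. For $\gamma\ge2$ we have $\alpha^{\gamma-1}\le\xi^{\gamma^k/2}$. Hence a large $C=C(c)$ gives $M\alpha^{\gamma-1}\le e^{-p}$.

For all $p\ge p_0(c)$ the parameters are admissible:

- (A) holds because $2^{1-\gamma^k}\le2^{1-p/\ln p}$ and $\delta\ge p^{-1/2}/8$.
- (B) holds because $\gamma\xi\to\infty$.
- (C) holds because $\ln(B/\delta)=O_c(p)$, while $\kappa^p$ grows exponentially.

Theorem 2 applies with exponent at most $5\gamma$ and with $k/\eta=O_c(p^{3/2})$. Its polynomial factors are absorbed in the exponent, since $d\le n$.

**The remaining cases.** Take admissible parameters with $\xi=\frac12$, so that every box is a point. To each node with a box, attach the structure of Lemma 4 with $R=R_0$, built on all points of $S$ within $R_0+1$ of that box. These structures share their random choices, which are independent of the trees.

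If the query is resolved at some visited node, we answer it using only the structure attached to the first such node. Otherwise, by the proof of Theorem 2, every near point lies in a visited node of depth $L$. We test the points of these nodes and output those within distance $c$. The algorithm is correct, and the memory exponents of the two parts add.

For bounded $p$ and any $c>1$, take $k=\varepsilon=1$ and $\delta=1/16$. Choose $\gamma$ large enough for (A), and then $\kappa$ large enough for (C). Condition (B) is automatic. Fix any $\beta$ allowed by Lemma 4. All exponents and constants are then bounded in terms of $c$ and the bound on $p$.

For $c\le3$ and large $p$, use the first row of the table with $k=1$. Then $R_0=(1+\varepsilon)^2$, and the total exponent is
$$O_{c,\beta,\varepsilon}\bigl(p\,((1+\varepsilon)^2/\beta)^p\bigr).$$
This holds for all $\varepsilon\in(0,1]$ and $0<\beta<(c-1)/2$ once $p$ is large. Letting $\varepsilon\to0$ and $\beta\to(c-1)/2$ slowly with $p$ gives $2^{o(p)}\Gamma$. ∎

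For $d\le n^{0.04}$ and large $n$, these structures give table schemes, so Theorems 1 and 3 match within one model. A tree is a table whose cells are the sets of queries that stop at a given node. Given the seeds, a cell is determined by the boxes, medians and tests along its path. For grid data this takes $d\,\mathrm{polylog}\,n$ bits.

When Lemma 4 is used, form one table for each tree and each index $i$, by splitting every resolved cell according to the $i$-th attached table. This gives $O(d^2)$ tables and $O(d^2)$ expected far points, and adds $O(\log n)$ bits to each description.

### 4.1 Light preprocessing

If $k$ grows slowly with $p$, the same trees need only slightly superlinear preprocessing. This gives the fast-query approximation $O(\log p)$ stated as a conjecture in [12], and gives it without false negatives.

**Theorem 4.** For every $\rho\in(0,1]$ and $p\in[1,\infty]$, there is an $O_\rho(\log\bar p)$-approximate algorithm without false negatives with:

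- Memory usage and expected preprocessing time: $O_\rho(\mathrm{poly}(d,\log n)\,n^{1+\rho})$,
- Expected query time: $O_\rho(\bar p\log\bar p\cdot d(|P|+\log n+d))$.

*Proof.* As before, assume $p=O(\bar p)$. Take $\xi=\frac12$, $\varepsilon=1$, $\gamma=1+\rho/3$ and $\delta=\rho/162$. The exponent in Theorem 2 is $(1+\rho/3)^2\le1+\rho$.

Let $k$ be least with $(\gamma-1)\gamma^{k-1}\ge\log_2(2M/\delta)$. Both terms in (A) are then at most $\delta/2$, and (B) is automatic. Moreover, $k=O_\rho(\log2p)$ and $\ln(B/\delta)=O_\rho(p)$. Hence (C) holds with $\kappa=O_\rho(1)$, and $c_0=4k\kappa+1=O_\rho(\log\bar p)$. ∎

## 5 Conclusion and Future Work

For every constant $c>3$ other than an odd integer, we have determined the memory exponent of table schemes in $l_p$ up to a factor depending only on $c$. For $c<3$ we have determined its exponential rate in $p$. At this precision, excluding false negatives costs no extra memory.

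The odd integer values of $c$ remain open, as does the factor $2^{o(p)}$ for $c<3$. Theorem 1 is not a general cell-probe lower bound, and we do not know whether structures outside Definition 2 can do better. We also do not know whether the same exponents can be reached deterministically.

## A Proof of Observation 2

Put $\sigma=1+\tau$. Since $\sigma\le2$, the inequality passes to product measures by the usual induction with Minkowski's integral inequality. So let $d=1$, and normalize $\mathbb Eg=1$.

Let $\phi(t)=t^\sigma-1-\sigma(t-1)$. By Taylor's formula, $\phi(t)=(t-1)^2\psi(t)$, where
$$\psi(t)=\sigma\tau\int_0^1(1-a)(1+a(t-1))^{\tau-1}\,da$$
is nonincreasing for $t\ge0$.

We have $g(y)\le G:=1/\nu(y)$. The integral gives $\psi(G)\ge\tau/(2G)$. Also $\psi(G)\ge\phi(G)/G^2\ge(G^\tau-2)/G$. Therefore
$$\phi(g(y))\ge\Lambda_y\nu(y)(g(y)-1)^2.$$

Let $K_y(x)=\mathbb P[X=x\mid Y=y]/\mu(x)$. Then $\|K_y-1\|_2=\chi_y$ and
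$$Tg-1=\sum_y\nu(y)(g(y)-1)(K_y-1).$$
By the triangle and Cauchy–Schwarz inequalities,
$$\|Tg-1\|_2^2\le\Bigl(\sum_y\frac{\chi_y^2}{\Lambda_y}\Bigr)\sum_y\Lambda_y\nu(y)^2(g(y)-1)^2\le\mathbb E\phi(g)=\mathbb Eg^\sigma-1.$$
Since $\mathbb E\,Tg=1$ and $\mathbb Eg^\sigma\ge1$, we conclude that $\|Tg\|_2^2\le\mathbb Eg^\sigma\le\|g\|_\sigma^2$. ∎

## B Proof of Observation 3

For $0\le j\le m$, choose each of the edges $\{j,j+1\}$ and $\{-j,-j-1\}$ with probability $w_j$. Let $Y$ be the endpoint with the parity of $m$, and let $X$ be the other endpoint.

If $m$ is even, put $v_0=1/4$. If $m$ is odd, put $v_0=w_1=\tau/200$. For $l=1,\dots,k$ and $j=m-2k+2l$, put
$$v_l=v_{l-1}^{16/\tau},\qquad w_{j-1}=\sqrt{v_l},\qquad w_j=v_l.$$
Finally, put $w_0=\frac12-\sum_{j\ge1}w_j$. Then $w=w_m=v_k$ has the stated value.

For both parities, $w_1\le\tau/200$ and $w_{j+1}\le w_j^2$ for $j\ge1$. Hence $w_0\ge\frac12-2w_1\ge0.49$.

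There are at most two values $y$ with $|y|\le1$. Each satisfies
$$\chi_y^2\le\frac1{2w_0}+\frac{w_1}{w_0^2}-1\le10w_1.$$
Since $\Lambda_y\ge\tau/2$, they contribute at most $1/5$ to $\sum_y\chi_y^2/\Lambda_y$.

Now let $j=m-2k+2l$ with $l\ge1$. We have $\mu(j-1)\ge v_{l-1}$, $\mu(j+1)\ge v_l$ and $\mathbb P[X=j+1\mid Y=j]\le\sqrt{v_l}$. Thus $\chi_j^2\le1/v_{l-1}$. Also $\nu(j)\le2v_{l-1}^{8/\tau}$, so $\Lambda_j\ge v_{l-1}^{-8}/4$. All the values $\pm j$ together contribute at most $8\sum_lv_{l-1}^7<1/2$. The pair is therefore $\tau$-noisy. ∎

## C Proof of Lemma 4

Let the center be $0$. Fix $0<\varepsilon\le\min\{1/12,\beta/2\}$ with $(1+2\beta)(1+12\varepsilon)\le c$. Put
$$K=\varepsilon^{-2}(R/\beta)^p,\qquad K'=\varepsilon^{-2}((R+1)/\varepsilon)^p,\qquad H=\lceil(K+K')^2/\varepsilon^2\rceil,\qquad J=\lceil9H\ln d\rceil.$$

Choose maps $g_a:[d]\to[H]$, for $a\in\mathbb Z_J$, such that any two indices collide under at most $2J/H$ of them. By the Chernoff bound, random maps work with probability at least $1/2$. We check the property and redraw until it holds. On any set of at most $K+K'$ indices, all but an $\varepsilon^2$ fraction of the maps are then injective.

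*One test.* A test is a pair $(u,g)$ of a seed and a map. Write $\hat z_i=z_i(\varepsilon/u_i)^{1/p}$, and let
$$I=\{i:|\hat q_i|>\beta\},\qquad I'=\{i:|\hat x_i|>\varepsilon\}.$$
The *sketch* of $q$ is blank if $|I|>K$ or $\|\hat q\|_\infty>R/\varepsilon$. Otherwise it is the set of pairs $(g(i),v_i)$ for $i\in I$, where $v_i$ is $\hat q_i$ rounded to the nearest multiple of $\varepsilon$. We call $g(i)$ the *name* of the pair.

A point $x$ *accepts* the blank sketch. It accepts any other sketch if all of the following hold:

- $|\hat x_i-v|\le1+\varepsilon$ whenever $i\in I'$ and $(g(i),v)$ is in the sketch;
- $|\hat x_i|\le1+\beta$ whenever $i\in I'$ and no pair has name $g(i)$;
- $|v|\le1+2\varepsilon$ for every pair whose name is outside $g(I')$.

Suppose the sketch is not blank and $g$ is injective on $I\cup I'$. The three conditions then concern $I\cap I'$, $I'\setminus I$ and $I\setminus I'$, respectively. If $\|\hat x-\hat q\|_\infty\le1$, all three hold.

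Conversely, the conditions bound $|\hat x_i-\hat q_i|$ on these three sets by $1+2\varepsilon$, $1+2\beta$ and $1+4\varepsilon$. Elsewhere the difference is at most $\beta+\varepsilon$. So acceptance implies $\|\hat x-\hat q\|_\infty\le1+2\beta$.

*The tables.* Put $L=\lceil\varepsilon^{-4}\ln n\rceil$ and $D=\lceil72d/(\varepsilon^6L)\rceil$. Draw seeds $u^{t,l}$, for $t\in[D]$ and $l\in[L]$, certified by Lemma 1 with parameter $\varepsilon$. Draw independent uniform shifts $a_1,\dots,a_L\in\mathbb Z_J$.

Table $(t,a)$ uses the $L$ tests $(u^{t,l},g_{a+a_l})$. For every sequence of $L$ sketches, it lists the points that reject at most $(\varepsilon+4\varepsilon^2)L$ of them. The query reads its entry in each table, checks each distinct candidate once, and outputs those within distance $c$.

There are at most $1+(1+H(2R/\varepsilon^2+3))^K$ sketches. The logarithm of this number is $O_{c,\beta}(p\ln(2R)(R/\beta)^p)$, which gives the memory and preprocessing bounds.

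*Near points.* Across all tables, every pair of a seed and a map occurs exactly once. By Lemma 1, a near point $x$ has $\|\hat x-\hat q\|_\infty>1$ for at most an $\varepsilon+2\varepsilon^2$ fraction of the seeds. By Lemma 1 and Markov's inequality, $|I'|>K'$ for at most an $\varepsilon^2$ fraction.

Any other rejection requires a collision within a set of at most $K+K'$ indices. This accounts for at most an $\varepsilon^2$ fraction of the tests. So $x$ rejects at most an $\varepsilon+4\varepsilon^2$ fraction of all tests, and some table returns it.

*Far points.* Before certification, the $L$ tests of one table are independent. By Observation 1, a far point has $\|\hat x-\hat q\|_\infty>1+2\beta$ with probability at least
$$1-e^{-\varepsilon(1+12\varepsilon)}\ge\varepsilon+10\varepsilon^2.$$
It then rejects unless $|I|>K$, $|I'|>K'$, $\|\hat q\|_\infty>R/\varepsilon$, or a collision occurs among at most $K+K'$ indices. Each of these four events has probability at most $\varepsilon^2$. So each test rejects with probability at least $\varepsilon+6\varepsilon^2$.

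By Hoeffding's inequality, the table returns the point with probability at most $e^{-8\varepsilon^4L}\le1/n$. After certification, each table returns at most $2$ far points in expectation.

*Query time.* Constants may now depend on $p,c,\beta,R$. Computing and looking up the sketches costs $O(DL(d+J))=O(d(\log n+d))$. Since $d\le n$, there are $DJ=O((1+d/\log n)\log d)=O(d)$ tables. Reading and checking the candidates therefore costs $O(d|P|)$, plus $O(d^2)$ in expectation. ∎
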